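# The cost of assembling a group invariance from its subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step approaches to invariant learning first form features invariant under subgroups of a transformation group, and then combine them. Fraser (2016) argued, for a product of two cyclic groups, that this makes sample requirements additive rather than multiplicative. We ask how much data the combining step consumes when the group action is unknown and no oracle performs it. For every finite group and every list of $d$ subgroups, we determine the minimax risk at all labeled and unlabeled sample sizes and all noise levels, up to constants depending only on $d$. The answer is given by the volume growth of the group in a word metric whose weights depend on the sample size, and a simple two-step learner attains it. When the subgroups are successive factors, the unlabeled cost is a sum of geometric means of indices. In general that sum is correct up to one logarithm, and for two subgroups we identify the correction explicitly. No expansion or commutativity is assumed, and the subgroups may have any size.

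## 1 Introduction

When labels are invariant under a known action of a group $G$, one labeled example settles a whole orbit. Shao et al. (2022) characterize the resulting sample complexity in the PAC framework, and Soleymani et al. (2026) treat an unknown subgroup of a known group of transformations. A different tradition, represented by Poggio et al. (2012), holds that invariance is acquired in stages, one subgroup at a time. Fraser (2016) studied this idea by specifying a learning problem as a joint statistical model and comparing minimax risks with and without an oracle for an invariant representation. In her example $G=\mathbb Z_a\times\mathbb Z_b$ acts in an unknown way, and a count of uniform shattering dimensions gives $a+b$ for two steps against $ab$ for one. That analysis leaves open how representations are learned, and the count uses the product structure.

Suppose the first stage has succeeded. For each of several subgroups $H_1,\dots,H_d$, the learner has a feature which identifies the $H_j$-orbit of a data point. It still lacks a $G$-invariant feature. Unlabeled data can supply one, because two points which agree in some feature lie in the same $G$-orbit, and such coincidences can be chained. How much data does this take, and which property of the group decides it?

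In this paper we answer that question for all finite groups. Suppose there are $k$ orbits and $N$ examples, of which $m$ carry noise-free labels. Unless labels are plentiful enough to make full invariance unnecessary, the risk has the form $k/m+kU/N$, where $U$ is an unlabeled cost per orbit. Write $n_1\le\dots\le n_d$ for the indices of the subgroups. The general formula (Theorem 4) has two explicit consequences.

1. Adjoining $H_j$ to the group generated by its predecessors costs the geometric mean of the indices of these two groups, and the costs add. This is exact up to constants for successive factors, and always correct up to a factor $\log(2n_1)$.
2. For two subgroups and scarce labels, $U$ has order $\sqrt{(n_1+\Delta\log\Delta)(n_2+\Delta\log\Delta)}$, where $\Delta$ is the number of alternations between the subgroups needed to write every element of $G$.

The closest learning problem studied before is the rote version of co-training in Blum and Mitchell (1998), which also chains coincidences between two views. Their general bound on unlabeled data uses minimum cuts and asks here for at least order $n_2\log n_2$ points per orbit. Balcan et al. (2004) analyze co-training under an expansion hypothesis, which subgroups need not satisfy. When $G=H_1H_2$, the quantity $\sqrt{n_1n_2}$ is the classical threshold for a giant component in a random bipartite graph. We know of no earlier matching bounds for general groups, even for two subgroups.

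Our analysis also has much in common with percolation on finite transitive graphs. Benjamini (2001) predicted that a large diameter is the only obstruction to a nontrivial phase transition at bounded degree, and Hutchcroft and Tointon (2021) proved this up to logarithmic factors. Hartarsky et al. (2026) recently gave an isoperimetric condition which is *sufficient* for bond percolation on weighted graphs, and our upper bound uses their theorem. Our links are dependent, and their types may occur at very different rates. The additional work is to find the metric which accounts for these rates, to compare dependent links with independent ones, and to prove that the resulting condition is *necessary* for every learner.

## 2 Setup

Fix a finite group $G$ with uniform probability measure $\mu$, and subgroups $H_1,\dots,H_d$ with indices $n_1\le\dots\le n_d$. Put
$$G_j=\langle H_1,\dots,H_j\rangle,\qquad q_j=[G:G_j].$$
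Actions are on the right and cosets have the form $gH_j$. Positive constants $c,C$, and those implicit in $\asymp$, depend **only on $d$**. We write $\log_+=\max(\log,0)$.

**Definition 1.** *Let $k\ge3$ and $\alpha\in(0,1/2]$. Consider*

1. *a finite set $\Omega$ with a $G$-action having at most $k$ orbits, and a $G$-invariant distribution on $\Omega$;*
2. *maps $s_j:\Omega\to\mathbb N$ whose nonempty level sets are exactly the $H_j$-orbits;*
3. *a $G$-invariant function $\eta:\Omega\to[0,1]$ with $|\eta-1/2|\ge\alpha$.*

*Draw $\omega\in\Omega$, set $x=(s_1(\omega),\dots,s_d(\omega))$, and let $y=1$ with probability $\eta(\omega)$ and $y=0$ otherwise. The model $\mathcal P$ consists of all distributions $p$ on $\mathbb N^d\times\{0,1\}$ obtained in this way. The target $f_p(x)$ is the more likely label of $x$.*

**Remark 2** (What the learner knows). *The learner knows $\mathcal P$, and hence the group and its subgroups, but not the action or the maps $s_j$. Feature values thus serve only as names. Access to an identifier of $\omega$ itself is covered by adding the trivial subgroup to the list. Labels are noise-free when $\alpha=1/2$.*

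### 2.1 Underlying structure

If the $H_j$ generate $G$, the marginal $p_X$ determines the $G$-orbits. To describe how fast a sample reveals them, consider $\nu$ random points of $G$. The number which share their $H_j$-coset with another point is roughly $\nu\min(1,\nu/n_j)$. We use the reciprocal as the cost of a move in $H_j$. Moves in the largest subgroup are free, since the learner can start from the partition given by $s_1$.

**Definition 3.** *For $\nu>0$ put*
$$\tau_1=0,\qquad \tau_j=\max\{1/\nu,\ n_j/\nu^2\}\quad(2\le j\le d),\qquad\tau_{d+1}=\infty .$$
*Let $|g|\in[0,\infty]$ be the least total cost of writing $g$ as a product of elements of the $H_j$, where a factor from $H_j$ costs $\tau_j$. Let $B(r)=\{g:|g|\le r\}$ and $V(r)=\mu(B(r))$. For $\ell>0$, the **growth integral** is*
$$I(\ell,\nu)=\int_0^{1/\ell}\frac{dr}{V(r)} .$$

Here $\ell$ represents the number of labels in an orbit. Clearly $1/\ell\le I\le n_1/\ell$. Multiplying $\nu$ by $z\ge1$ divides each cost by a factor between $z$ and $z^2$, so
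$$z^{-2}I(\ell,\nu)\le I(z\ell,z\nu)\le z^{-1}I(\ell,\nu). \tag{1}$$

We also use the length on $G_j$ in which only $H_1,\dots,H_j$ are allowed. Let $V_j(r)$ be the $\mu$-measure of its ball of radius $r$, and $D_j$ the largest length of an element of $G_j$. Then $V_1\le\dots\le V_d=V$, and
$$V(r)=V_j(r)\le 1/q_j\qquad\text{for } r<\tau_{j+1}. \tag{2}$$

### 2.2 Learning rates

A learner receives $N$ iid examples, with labels on the first $m$, where $1\le m\le N$. It outputs any classifier $\hat f$. The minimax risk is
$$R(m,N)=\inf_{\text{learners}}\ \sup_{p\in\mathcal P}\ \Pr\big(\hat f(x)\ne f_p(x)\big),$$
where $x\sim p_X$ is an independent test point. Let $M=4\alpha^2m$, which equals $m$ in the absence of noise. By (1) there is a unique $\pi^*>0$ such that
$$I(\pi^*M,\pi^*N)=1,$$
and $1/M\le\pi^*\le n_1/M$. It will turn out to be the probability mass an orbit needs in order to be learned.

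## 3 Main Result

**Theorem 4.** *For every finite group $G$, all subgroups $H_1,\dots,H_d$, and all $k,\alpha,m,N$ as above,*
$$R(m,N)\asymp\min\{1,\ k\pi^*\}.$$
*The upper bound is attained by the following learner, which sets aside $\lfloor m/2\rfloor$ labeled examples for its second step.*

1. *Whenever two of the remaining examples agree in some coordinate, declare their first coordinates equivalent. Let $\hat t(x)$ be the class of the first coordinate of $x$ in the equivalence relation so generated.*
2. *Predict at $x$ the majority label among the set-aside examples $x'$ with $\hat t(x')=\hat t(x)$.*

This learner needs no knowledge of the group beyond which feature is coarsest. The case $H_1=G$ gives the oracle rate $\min\{1,k/M\}$.

**Remark 5.** *The constants must depend on $d$. Take all subgroups of order two in $\mathbb Z_2^s$, no noise, and $N=m$. Then $\pi^*=2^{s-1}/m$. But any two points of an orbit share a feature, so the risk is at most $k/m$.*

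We need three tools. The first two are proved in the Appendix.

**Lemma 6.** *Let $2\le j\le d$. If $\tau_j\le r\le D_j$, then $V_j(r)\le 12r/(q_jD_j)$. For every $b\ge\tau_j$,*
$$\int_{\tau_j}^b\frac{dr}{V_j(r)}\le C\frac{\tau_j}{V_j(\tau_j)}+Cq_jD_j\log_+\frac{\min(b,D_j)}{\tau_j}+q_j(b-D_j)_+ . \tag{3}$$

**Lemma 7.** *Let $E$ be a finite set and $o\in E$. Consider finitely many "hubs" $v$, each with a number $\lambda_v>0$ and a distribution $P_v$ on $E$. In graph I, each hub independently draws a Poisson$(\lambda_v)$ number of iid points from $P_v$ and joins them all. In graph II, each pair $\{a,b\}$ is joined independently with probability $1-e^{-w(a,b)}$, where*
$$w(a,b)=\sum_v\beta_vP_v(a)P_v(b),\qquad\beta_v=\min(\lambda_v,\lambda_v^2)/16 .$$
*Then the component of $o$ in graph I stochastically contains its component in graph II.*

For weights $w$ on pairs, $w(\partial A)$ denotes the total weight of pairs with exactly one element in $A$.

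**Theorem 8** (Hartarsky et al., 2026, Theorem 1.1). *In a finite set $F$, join each pair independently with probability $1-e^{-w(a,b)}$. Let*
$$\psi(n)=\min\{w(\partial A):n\le|A|\le\min(2n,|F|/2)\},\qquad \Psi^{-1}=\sum_{i\ge0:\ 2^i\le|F|/2}\frac1{\psi(2^i)} .$$
*If $\Psi>625$, two given vertices are disconnected with probability at most $\exp(-(1-25/\sqrt\Psi)\chi)$, where $\chi$ is the least weight of a cut separating them.*

Since $\chi\ge\Psi$, that probability is at most $e^{-\Psi/2}$ when $\Psi\ge2500$. It is therefore always at most $2500/\Psi$.

*Proof of Theorem 4.* The argument has four parts. Parts 1 and 3 concern a Poisson process of intensity $\nu\mu$ on $G$, in which two points are *linked* if they lie in a common coset of some $H_j$. Parts 2 and 4 transfer the conclusions to learning.

**1. A small integral gives a large cluster.** Join two $H_1$-cosets if they contain linked points, and let $K\subset G$ be the union of the cosets in the component of $H_1$. We show that
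$$\mathbb E\,e^{-\ell\mu(K)}\le C\,I(\ell,\nu). \tag{4}$$

Split the process into $d$ independent parts of intensity $\nu\mu/d$, and use part $j$ only for links through $H_j$. This can only shrink $K$. The result is graph I of Lemma 7 on $E=G/H_1$. Its hubs are the cosets $v$ of $H_j$ for $j\ge2$, with $\lambda_v=\nu/(dn_j)$ and $P_v(a)=|a\cap v|/|v|$. For these hubs $\beta_v\ge1/(16d^2n_j\tau_j)$. It suffices to prove (4) for graph II.

We bound cuts by the averaging argument of Coulhon and Saloff-Coste (1993). Let $S$ be a nonempty union of $H_1$-cosets. Right multiplication by $h\in H_j$ permutes each coset of $H_j$, so for $j\ge2$
$$\mu(S\setminus Sh)\le\frac1{n_j}\sum_{v\in G/H_j}\min\{P_v(S),1-P_v(S)\}\le\frac2{n_j}\sum_{v\in G/H_j}P_v(S)(1-P_v(S))\le32d^2\tau_j\,w(\partial S).$$
For $h\in H_1$ the left side vanishes. The function $g\mapsto\mu(S\setminus Sg)$ is subadditive, so it is at most $32d^2|g|\,w(\partial S)$. Its average over $B(r)$ is at least $\mu(S)-\mu(S)^2/V(r)$. Hence $w(\partial S)\ge\mu(S)/(64d^2r)$ whenever $V(r)\ge2\mu(S)$.

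Put $\rho(\theta)=\int_0^{1/\ell}\mathbf 1[V(r)<\theta]\,dr$. Either $\rho(\theta)=1/\ell$ or $V(\rho(\theta))\ge\theta$. In both cases we obtain
$$w(\partial S)+\ell\mu(S)\ge\frac{\mu(S)}{64d^2\rho(2\mu(S))}. \tag{5}$$

Now form $F=E\cup\{\star\}$, joining $\star$ to every element of $E$ with weight $\ell/n_1$. The left side of (4), for graph II, is the probability that $H_1$ is not connected to $\star$. Let $2^i\le|A|\le\min(2^{i+1},|F|/2)$. If $A=\{\star\}$, its boundary has weight $\ell$. Otherwise $S=A\setminus\{\star\}$ satisfies $2^{i-1}\le n_1\mu(S)\le2^{i+1}$. The boundary of $A$ then weighs at least the left side of (5), because $\mu(S)\le1/2$ when $\star\in A$. Thus
$$\Psi^{-1}\le\frac1\ell+128d^2\int_0^{1/\ell}\sum_{i\ge0}\frac{n_1}{2^i}\,\mathbf 1\!\left[\frac{n_1}{2^i}<\frac4{V(r)}\right]dr\le\frac1\ell+1024d^2I\le1025d^2I .$$
Theorem 8 gives (4).

**2. The upper bound.** We may assume $m\ge2$, since otherwise $\pi^*\ge1$. Each class of $\hat t$ lies within one orbit. By the Chernoff bound, a majority of $L$ labels from one orbit is wrong or tied with probability at most $(1-4\alpha^2)^{L/2}\le(1-2\alpha^2)^L$. So if the class of the test point has mass $u$, the conditional probability of error is at most
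$$(1-2\alpha^2u)^{\lfloor m/2\rfloor}\le e^{-Mu/6}.$$

This bound can only increase if the first step is given fewer points. That step has at least $N/2$ points, and a Poisson$(N/6)$ variable exceeds $N/2$ with probability at most $2/N\le2\pi^*$. At this additive cost we may give it a Poisson$(N/6)$ number of points.

Condition on the test point $\omega_0$, in an orbit of mass $\pi$. The points in that orbit are the image under $g\mapsto\omega_0g$ of a Poisson process on $G$ with $\nu=\pi N/6$. This map sends $H_j$-cosets to $H_j$-orbits, whether or not the action is free. Hence $u\ge\pi\mu(K)$. If $\pi\ge6\pi^*$, then (4) and (1) bound the conditional error by $C\,I(\pi M/6,\pi N/6)\le6C\pi^*/\pi$. Every orbit, including those with $\pi<6\pi^*$, therefore contributes at most a constant times $\pi^*$ to the risk.

**3. A large integral gives an isolated cluster.** Let $\ell\le\nu$, mark each Poisson point independently with probability $\ell/\nu$, and add an unmarked point at the identity. We show that there is $C_0=C_0(d)\ge1$ such that
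$$I(\ell,\nu)\ge C_0\ \Longrightarrow\ \Pr(\text{no chain of links joins the added point to a marked point})\ge\tfrac12 . \tag{6}$$

Put $\lambda_i=\nu/n_i$, so that $\min(\lambda_i,\lambda_i^2)=1/(n_i\tau_i)$ for $i\ge2$. We use two facts. First, lengths within an $H_i$-coset differ by at most $\tau_i$. In particular, links through $H_1$ never leave a ball. Second, a first moment bound gives, for $A\subset G$ and $i\ge2$,
$$\Pr(\text{some Poisson point in }A\text{ shares its }H_i\text{-coset with another})\le\nu\mu(A)\min(1,\lambda_i)=\mu(A)/\tau_i . \tag{7}$$
Let $\delta=1/(16d^2)$.

*Case 1: $V(t)\le\delta t$ for some $t\in(0,1/\ell]$.* Choose $r$ uniformly in $[0,t]$. If the added point is connected to a marked point, then either $B(t)$ contains a marked point or some link leaves $B(r)$. There are three possibilities.

- The ball $B(t)$ contains a marked point. This has probability at most $\ell V(t)\le\delta$.
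- An $H_i$-link between Poisson points leaves $B(r)$. Its inner point $g$ satisfies $r-\tau_i<|g|\le r$. Each $g\in B(t)$ does so with probability at most $\tau_i/t$, so (7) bounds the probability by $V(t)/t\le\delta$.
- An $H_i$-link from the added point leaves $B(r)$. This requires $r<\tau_i$ and a Poisson point in $H_i$, so its probability is at most $\min(1,\tau_i/t)\min(1,\lambda_i)$. From $1/n_i\le V(t)\le\delta t$ we get $\tau_i/t\le\delta/\min(\lambda_i,\lambda_i^2)$. The probability is thus at most $\min(\lambda_i,\delta/\lambda_i)\le\sqrt\delta$.

Summing over $i\ge2$, the total is at most $2d\sqrt\delta=1/2$.

*Case 2: $V(t)>\delta t$ for all $t\in(0,1/\ell]$.* Here we find many disjoint shells, one of which is likely to block every chain.

Put $b_j=\min(\tau_{j+1},1/\ell)$. The nonempty intervals $[\tau_j,b_j)$ partition $[0,1/\ell)$. For each of them, (2) and the case hypothesis give $q_jb_j\le1/\delta$ and $\tau_j/V_j(\tau_j)\le1/\delta$. The interval with $j=1$ contributes $q_1b_1$ to $I$. For the others, the first and last terms of (3) are bounded.

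Consequently, for any $\epsilon>0$, taking $C_0$ large ensures that the middle term of (3) is large enough for some $j\ge2$ that
$$a:=\tau_j<b:=b_j,\qquad T:=\frac{\min(b,D_j)}a>1,\qquad W:=\frac1{q_jD_j}\le\epsilon\log T .$$
Lemma 6 gives $\delta<V(a)/a\le12W$, so $\log T\ge\delta/(12\epsilon)$. We choose $\epsilon=\epsilon(d)$ small, which also makes $T$ large. Let $n=\lfloor\sqrt T\rfloor$ and $t=4na$. Then $t<\min(b,D_j)$, and Lemma 6 gives $V(t)\le48naW$.

First consider marks, and links through $H_i$ with $i>j$. We have $1/\ell\ge b$, $\tau_i\ge b$, and
$$V(t)/b\le\zeta:=48\epsilon\,T^{-1/2}\log T<1 .$$
The ball $B(t)$ contains a marked point with probability at most $\zeta$. By (7), an $H_i$-link between Poisson points touches $B(t)$ with probability at most $\zeta$. Also $\min(\lambda_i,\lambda_i^2)=1/(n_i\tau_i)\le\zeta$, so $H_i$ contains a Poisson point with probability at most $\sqrt\zeta$. Together these events have probability at most $2d\sqrt\zeta\le1/4$.

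Next consider $H_2,\dots,H_j$. Call a radius $r$ *closed* if each coset of these subgroups which meets both $B(r)$ and its complement contains at most one Poisson point. If $r\ge a$ is closed, no link of these types leaves $B(r)$. This includes links from the added point, since $H_i\subset B(a)$.

The $H_i$-cosets in question lie in the shell $A_i(r)=\{g:r-\tau_i<|g|\le r+\tau_i\}$, so there are at most $n_i\mu(A_i(r))$ of them. Each contains at most one point with probability $(1+\lambda_i)e^{-\lambda_i}\ge e^{-1/(n_i\tau_i)}$. These events are decreasing, so Harris's inequality gives
$$\Pr(r\text{ is closed})\ge e^{-\kappa(r)},\qquad\kappa(r)=\sum_{i=2}^j\frac{\mu(A_i(r))}{\tau_i}.$$
A given element belongs to $A_i(r)$ for a set of radii of length at most $2\tau_i$. Therefore
$$\int_a^{(2n+1)a}\kappa(r)\,dr\le2dV(t)\le96\,dnaW .$$
Hence there is $r_0\in[a,3a)$ such that the average of $\kappa$ over the $n$ radii $r_0,r_0+2a,\dots,r_0+2(n-1)a$ is at most $48dW\le\frac14\log T$. The shells of these radii are disjoint, so the radii are closed independently. By Jensen's inequality, the probability that none is closed is at most $\exp(-nT^{-1/4})\le1/4$. This completes the proof of (6).

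**4. The lower bound.** Isolation does not by itself defeat a learner, which might recognize the orbit of an unlabeled cluster from the shape of the gap it fills. We exclude this by pairing orbits.

Let $\pi=\min\{1/k,\pi^*/(10C_0)\}$. Let $\Omega$ consist of $\lfloor(k-1)/2\rfloor\ge k/4$ copies of $G\times\{0,1\}$, each with uniformly distributed mass $\pi$, and one fixed point carrying the remaining mass. The group acts on the first coordinate. Set $\eta=1/2+\alpha$ where the bit is 1 and $\eta=1/2-\alpha$ elsewhere. Choose the $s_j$ by numbering the $H_j$-orbits uniformly at random, independently for each $j$. The minimax risk is at least the Bayes risk for this prior. Given the pattern of equalities among the features of the sample and test points, the feature values themselves carry no further information.

Condition on the test point lying in a particular copy of $G\times\{0,1\}$. Project the points in that copy to $G$, *ignoring their bits*, and let $\mathcal K$ be the set of points connected to the test point by links. Flipping the bits of all points of $\mathcal K$ preserves the joint law of the points. It also preserves the pattern of equalities, because two points in a common coset are either both flipped or both unchanged. It reverses the target at the test point.

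Reveal to the learner all positions, and all bits up to this one flip. Two equally likely hypotheses remain, and they differ only in the laws of the $L$ labels observed in $\mathcal K$. The Hellinger affinity of those laws is $(1-4\alpha^2)^{L/2}$. By Le Cam's inequality the error probability is at least $\frac14(1-4\alpha^2)^L$, with $0^0=1$. If each labeled point is marked independently with probability $4\alpha^2$, then
$$\mathbb E(1-4\alpha^2)^L=\Pr(\mathcal K\text{ contains no marked point}).$$

This event is decreasing in the sample. Couple the labeled and unlabeled samples with samples of independent Poisson sizes of means $10m$ and $10(N-m)$. By Chebyshev's inequality, each Poisson sample fails to contain the original with probability at most $10/81<1/8$. After translating the test point to the identity, the Poisson samples give the process of Part 3 with $\ell=10\pi M$ and $\nu=10\pi N$. By (1), $I(\ell,\nu)\ge C_0$. So (6) shows that the displayed probability is at least $1/2-1/4$, and
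$$R(m,N)\ge\frac{k\pi}4\cdot\frac14\cdot\frac14\ge c\min\{1,k\pi^*\}.\qquad\square$$

The following two corollaries evaluate $\pi^*$.

**Corollary 9.** *Let*
$$\pi_0=\min_{1\le j\le d}\left\{\frac{q_j}M+\frac1N\sum_{i=2}^j\sqrt{q_{i-1}n_i}\right\}.$$
*Then $\pi_0/d\le\pi^*\le C\pi_0\log(2n_1)$. If $G_j=H_1H_2\cdots H_j$ for every $j$, as holds for normal subgroups, then $\pi^*\asymp\pi_0$.*

In words, unlabeled data pay for climbing the chain $G_1\le G_2\le\cdots$ as far as is worthwhile, and labels pay for the index that remains.

*Proof.* First take $(\ell,\nu)=(\pi^*M,\pi^*N)$. By (2), $q_j\min(\tau_{j+1},1/\ell)\le I=1$ for all $j$. Choose the least $j$ with $\tau_{j+1}\ge1/\ell$. Then $q_j\le\ell$. For $2\le i\le j$ we have $q_{i-1}\tau_i\le1$, whence $\sqrt{q_{i-1}n_i}\le\nu$. Thus $\pi_0\le d\pi^*$.

Now take $(\ell,\nu)=(\pi_0M,\pi_0N)$, and let $j$ attain the minimum. Then $q_j\le\ell$. Since $q_{i-1}\le n_i$, we also have $q_{i-1}\tau_i\le1$ for $2\le i\le j$. Put $J_i=\int_0^{D_i}dr/V_i(r)$, so that $J_1=0$ and $I\le J_j+1$. We have
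$$\frac{\tau_i}{V_i(\tau_i)}\le\int_0^{\tau_i}\frac{dr}{V_i(r)}\le J_{i-1}+q_{i-1}\tau_i\le J_{i-1}+1 .$$
Together with (3), this gives
$$J_i\le C\big(J_{i-1}+1+q_iD_i\log_+(D_i/\tau_i)\big).$$
If $G_i=H_1\cdots H_i$ for every $i$, then $D_i\le d\tau_i$, and induction gives $I\le C$.

In general, write $g\in G_i$ as $g_1h_1g_2\cdots h_{s-1}g_s$ with $g_u\in G_{i-1}$, $h_u\in H_i$ and $s$ minimal. The partial products ending in the $g_u$ lie in distinct cosets of $G_{i-1}$, so $s\le q_{i-1}/q_i$. It follows that $q_iD_i\le q_{i-1}(D_{i-1}+\tau_i)$, and therefore
$$q_iD_i\le\sum_{u=2}^iq_{u-1}\tau_u\le d\min(1,n_1\tau_i).$$
Induction now gives $I\le C\log(2n_1)$. In both cases (1) yields $\pi^*\le\max(1,I)\,\pi_0$. $\square$

**Corollary 10.** *Let $d=2$ and $G=\langle H_1,H_2\rangle\ne H_1$. Let $\Delta$ be the least integer with $G=H_1(H_2H_1)^\Delta$. Then, with universal constants,*
$$\pi^*\asymp\min\left\{\frac{n_1}M,\ \frac1M+\frac{\sqrt{(n_1+\Lambda)(n_2+\Lambda)}}N\right\},\qquad\Lambda=\Delta\log_+\min\left\{\Delta,\ \frac NM\sqrt{\frac{n_1}{n_2}}\right\}.$$

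*Proof.* Write $\tau=\tau_2$, $U=\sqrt{(n_1+\Lambda)(n_2+\Lambda)}$ and $(\ell,\nu)=(\pi M,\pi N)$. We have $D_2=\Delta\tau$ and $\Delta\le n_1$. If $\tau\ge1/\ell$, then $I=n_1/\ell$. Otherwise the two parts of Lemma 6 give
$$I\asymp\frac1\ell+\tau n_1+\tau\Delta\log_+\min\left\{\Delta,\frac1{\ell\tau}\right\}. \tag{8}$$
The upper bound in (8) is valid in either case.

Suppose $\nu=z\sqrt{n_1n_2}$ with $z\ge1$. Then $\tau n_1\le1/z$, and $1/(\ell\tau)=(N/M)\min(1,\nu/n_2)$ lies between $(N/M)\sqrt{n_1/n_2}$ and $z$ times that number. The last term of (8) therefore lies between $\tau\Lambda$ and $\tau\Lambda+(\log z)/z$.

At $\pi=1/M+U/N$ we have $\ell\ge1$, $z\ge1$ and $\tau(n_1+\Lambda)\le1$. So $I\le C$ and $\pi^*\le C\pi$. Recall also that $\pi^*\le n_1/M$.

At $\pi=\pi^*$, either $\tau\ge1/\ell$ and $\pi^*=n_1/M$, or (8) applies. In the latter case $\ell\ge1$ and $\tau n_1\le I=1$, so $z\ge1$ and $\tau(n_1+\Lambda)\le C$. Then $U^2\le(n_1+\Lambda)^2+n_2(n_1+\Lambda)\le C\nu^2$, which gives $\pi^*\ge c(1/M+U/N)$. $\square$

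## 4 Applications and conclusion

**Products of cyclic groups** Let $G=\mathbb Z_{a_1}\times\dots\times\mathbb Z_{a_d}$ with $a_1\ge\dots\ge a_d$ and $d\ge2$, and let $H_j$ be the $j$th factor. Corollary 9 gives
$$\pi^*\asymp\min\left\{\frac{a_2\cdots a_d}M,\ \frac1M+\frac{\sqrt{a_1a_2}\;a_3\cdots a_d}N\right\}.$$
For two factors, the group in Fraser's example, the unlabeled cost is $\sqrt{a_1a_2}$. This never exceeds the additive count $a_1+a_2$, and is much smaller for unequal factors. For three factors of size $a$ the cost is $a^2$. So when each feature removes only one factor, no learner achieves an additive cost for three equal factors.

**Equal indices, different rates** Two point stabilizers in the symmetric group $S_n$, $n\ge3$, have $n_1=n_2=n$ and $\Delta=1$. Corollary 10 gives $\pi^*\asymp1/M+n/N$, although the group has $n!$ elements. Two generating reflections in the dihedral group of order $2n$ also have $n_1=n_2=n$, but now $\Delta=\lfloor n/2\rfloor$ and
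$$\pi^*\asymp\frac1M+\frac nN\log\big(2\min\{n,N/M\}\big).$$
Taking $N\asymp nM$ shows that the logarithm in Corollary 9 cannot be removed.

**Redundant features** Let $n=b^2$, and realize the two reflections as $u\mapsto-u$ and $u\mapsto1-u$ on $\mathbb Z_n$. Add a feature for the reflection $u\mapsto b-u$. The generated group is unchanged. However $\tau_3=\tau_2$ and $D_3\le2b\tau_2$, so (3) gives $I\le C(n\tau_2+1/\ell)$. With the lower bound of Corollary 9, we obtain $\pi^*\asymp1/M+n/N$. A feature that adds no invariance can thus reduce the risk by a factor of order $\log n$.

**Noisy labels** Let $G=H_1H_2$ with $n_1=n_2=n$, and suppose every example is labeled. With one feature $\pi^*\asymp n\alpha^{-2}/m$, whereas with both $\pi^*\asymp(n+\alpha^{-2})/m$. A first step which ignores labels makes the costs of invariance and of noise additive, even without any extra data.

**Conclusion** The data needed to pass from subgroup invariance to group invariance are determined, for any fixed number of subgroups, by a single growth integral. Chaining coincidences and then voting is minimax optimal up to constants. Our model takes the subgroup features as given and treats their values as unstructured names. Features with additional known geometry define a smaller model and may permit faster rates.

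## Appendix

### A Proof of Lemma 6

The dichotomy between linear and faster growth used here belongs to the structure theory of transitive graphs; see Tessera and Tointon (2021) for much more general results. We include an elementary proof, adapting a packing argument of Benjamini et al. (2017).

Write $a=\tau_j$, $D=D_j$ and $q=q_j$. If $D<a$ the lemma is immediate, so assume $D\ge a$. Let $\Sigma$ be the ball of radius $a$ for the length on $G_j$. It is a symmetric generating set containing the identity. Let $v(n)=\mu(\Sigma^n)$, and let $\Delta$ be the diameter of its Cayley graph.

Group the factors of a word greedily into runs of cost at most $a$. Any two consecutive runs together cost more than $a$. Hence
$$v(n)\le V_j(na)\le v(2n),\qquad D/a\le\Delta\le4D/a . \tag{9}$$

Fix a geodesic $\Gamma$ of length $\Delta$ in the Cayley graph. There are at least $\Delta/(3n)$ disjoint balls of radius $n$ centered on $\Gamma$, so $v(n)\le3n/(q\Delta)$. For $r\ge a$, this and (9) give $V_j(r)\le v(2\lceil r/a\rceil)\le12r/(qD)$.

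Let $\sigma=\log_34>1$. We claim that
$$v(n)\ge c\min\{v(1)n^\sigma,\ n/(q\Delta)\}\qquad(1\le n\le\Delta). \tag{10}$$
By monotonicity, after adjusting $c$, it suffices to treat $\Delta\ge1000$ and $n\le\Delta/1000$. If $v(3s+1)\ge4v(s)$ for all $1\le s\le n$, iteration gives $v(n)\ge cv(1)n^\sigma$. Otherwise fix $1\le s\le n$ with $v(3s+1)<4v(s)$.

Let $o$ be a middle vertex of $\Gamma$ and $h=\lfloor\Delta/10\rfloor$. We show that every vertex $y$ within distance $2h$ of $o$ is within $2s$ of $\Gamma$. A nearest point $z\in\Gamma$ to $y$ lies within $4h$ of $o$, and so at least $h\ge2s+1$ from both ends of $\Gamma$. If $y$ is farther than $2s$ from $z$, consider four points: $z$, the two points of $\Gamma$ at distance $2s+1$ from $z$, and the point at distance $2s+1$ from $z$ on a shortest path to $y$. Their pairwise distances are at least $2s+1$. This gives four disjoint balls of radius $s$ inside a ball of radius $3s+1$, contrary to the choice of $s$.

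We draw two consequences. Using centers spaced $s$ apart on $\Gamma$,
$$v(2h)\le(\Delta/s+1)\,v(3s)\le8\Delta\,v(s)/s .$$
Using centers spaced $\lfloor h/2\rfloor$ apart, the ball of radius $2h$ about $o$ is covered by 22 balls of radius $h$. By transitivity the same holds at every vertex. By induction, a ball of radius $(i+1)h$ is covered by $22^i$ balls of radius $h$. Since $\Delta\le11h$,
$$1/q\le22^{10}v(h)\le C\Delta\,v(s)/s .$$
Finally, packing balls of radius $s$ along $\Gamma$ gives $v(n)\ge nv(s)/(6s)\ge cn/(q\Delta)$. This proves (10).

By (9) and (10), for $a\le r\le D$,
$$\frac1{V_j(r)}\le C\left(\frac{(a/r)^\sigma}{V_j(a)}+\frac{qD}r\right).$$
For $r\ge D$ we have $1/V_j(r)=q$. Integration gives (3). $\square$

### B Proof of Lemma 7

We compare explorations of the two components, using a threshold construction in the spirit of Sellke (1983). Give each hub an independent iid sequence $Z_{v,1},Z_{v,2},\dots$ with law $P_v$. For nondecreasing integer-valued functions $\phi_v$ on $[0,1]$ with $\phi_v(0)=0$, let $K(\phi)$ be the smallest set $S\ni o$ such that
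$$Z_{v,i}\in S\quad\text{whenever}\quad i\le\phi_v(P_v(S)).$$
This set increases with $\phi$. It can be found by processing discovered vertices one at a time: when the processed set is $S$, hub $v$ has released its first $\phi_v(P_v(S))$ points.

Suppose the $\phi_v$ are independent Poisson processes of rates $\beta_v$. Processing $a$ then releases, independently for each $b$, a Poisson number of copies of $b$ with mean $w(a,b)$. This is the exploration of the component in graph II.

Suppose instead that $\phi_v(u)=L_v\mathbf 1[u\ge\theta_v]$, where the $L_v$ are Poisson$(\lambda_v)$, the $\theta_v$ are exponential of rate $\lambda_v$, and all are independent. Processing $a$ then activates each inactive hub with probability $1-e^{-\lambda_vP_v(a)}$. An activated hub releases independent Poisson$(\lambda_vP_v(b))$ numbers of copies of the undiscovered vertices $b$. This is the exploration of the component in graph I, in which the numbers of draws of different vertices by a hub are independent Poisson variables.

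It remains to couple the two functions for a single hub so that $\phi^{\rm II}\le\phi^{\rm I}$ on $[0,1]$. Drop the subscript $v$. Let $\theta_0$ be the first jump of the rate-$\beta$ process and $J$ its number of jumps in $(\theta_0,\theta_0+1]$. Write $L=L'+L''$ with independent Poisson$(\lambda/2)$ summands. Put $\theta'=\theta$ if $L'\ge1$, and $\theta'=\infty$ otherwise. Then
$$\phi^{\rm II}(u)\le(1+J)\,\mathbf 1[u\ge\theta_0],\qquad\phi^{\rm I}(u)\ge(1+L'')\,\mathbf 1[u\ge\theta'] .$$
In each bound the height is independent of the threshold. Since $\beta\le\lambda/2$, we can couple $J\le L''$. It therefore suffices to show that $\Pr(\theta_0\le u)\le\Pr(\theta'\le u)$ for $u\in[0,1]$.

With $\xi=1-e^{-\lambda/2}$, this inequality reads
$$\beta u\le-\log(1-\xi+\xi e^{-\lambda u}).$$
The right side is concave in $u$ and vanishes at 0, so we need only check $u=1$. There it is at least $-\log(1-\xi^2)$. For $\lambda\le2$ this is at least $\xi^2\ge\lambda^2/16$. For $\lambda\ge2$ it is at least $\lambda/2-\log2\ge\lambda/16$. In both cases it is at least $\beta$. $\square$
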